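# Root-n or No Polynomial Rate: Average Treatment Effects with Confounders Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When confounders are missing not at random, the average treatment effect (ATE) is identified if missingness is independent of the outcome given treatment and confounders (OIM) and a completeness condition holds. We determine when it can also be estimated at a polynomial rate. Suppose the missing confounders are continuous and the outcome is Poisson, binomial, or has additive noise with a Gaussian component. Then there are only two cases. If the two outcome regressions are affine functions of each other given the observed confounders, the ATE is $\sqrt n$-estimable. Otherwise the minimax risk decays more slowly than every power of $n$, even when the complete-case distribution is known. The affine condition is also necessary for a polynomial rate in a Baire-generic family of outcome laws indexed by the mean. It is exactly the condition under which a binary outcome identifies the ATE. Our lower bound holds at every sample size and requires no smoothness of the regressions. It rests on a new inequality, proved with tools from complex dynamics: a nonlinear function and its inverse cannot both be approximated by polynomials at a faster than geometric rate, even along a subsequence of degrees. In the affine case we give a doubly robust estimator that is asymptotically normal under fourth-root nuisance rates and solves no integral equation.

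**Keywords:** Outcome-independent missingness; completeness; minimax lower bound; polynomial approximation; doubly robust estimation

## 1 Introduction

Adjusting for confounding requires the distribution of the confounders, and surveys often fail to record them for reasons related to their values. Earnings, for example, go unreported most often in the two tails (Bollinger et al., 2019). The confounders are then missing not at random, and the ATE is not identified without further assumptions.

Yang et al. (2019) assume outcome-independent missingness (OIM). The complete cases then reveal the conditional effect. Under a completeness condition, the outcomes of the incomplete cases reveal the distribution over which to average it. Li (2025) seeks $\sqrt n$ inference in this model with machine-learned nuisance functions, including for binary outcomes, where completeness fails. That limit theory is conditional on convergence rates for solutions of ill-posed integral equations. It leaves open a prior question: for which distributions can any estimator attain the $\sqrt n$ rate, or even a polynomial one?

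The answer depends on one property of the complete cases. Call the two outcome regressions *collinear* if, given the confounders that a missingness pattern reveals, each is an affine function of the other. Collinearity makes the ATE $\sqrt n$-estimable. For a broad class of outcome laws, its failure rules out every polynomial rate. Thus a Gaussian outcome, although complete, gives a polynomial rate only when a binary outcome with the same regressions would already give $\sqrt n$.

The paper makes three contributions. The first is this dichotomy. The literature on inverse problems gives a range condition that is necessary for regular $\sqrt n$ estimation (Severini and Tripathi, 2012; Li et al., 2023) and develops inference under source conditions (Bennett et al., 2023). Recent work treats local inference for such functionals (Graham and Rotnitzky, 2026), weak shadow variables (Bücker, 2026), and identification of conditional effects (Zuo et al., 2026). Slow rates in Gaussian deconvolution are classical (Fan, 1991), but many nonlinear functions of a latent mean still have averages that can be estimated at polynomial rates (Butucea and Comte, 2009). We show that the ATE admits no such exceptions, because its two arms require a function and its inverse at once. Lord's (1980) theorem on the equating of test scores is similar in spirit.

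The second contribution is a finite-sample lower bound that depends on the regressions only through their distance from collinearity and bounds on their range and densities. The reduction to polynomial approximation follows Lepski et al. (1999), Cai and Low (2011), and Polyanskiy and Wu (2019). The new step is Theorem 2, which we have not found in the literature. Its formal counterpart, the order of contact between a composition of two polynomials and the identity, is the subject of the rigidity conjecture of Furter (2015). Our proof adapts Thurston's contraction principle for quadratic differentials (Douady and Hubbard, 1993), which Epstein (1999) used to count nonrepelling cycles. Recovering a map from ratios of differentials is an idea we take from Markovic (2003).

The third contribution is an estimator for the collinear case, built by the method of Chernozhukov et al. (2018). It covers binary outcomes and several continuous missing confounders. It needs neither completeness nor a model for the missingness mechanism.

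Section 2 gives the setup, Section 3 the attainable rates, and Section 4 the estimator. Section 5 classifies the two simulation designs of Li (2025), and Section 6 concludes. All proofs are in the Supplementary material.

## 2 Setup

### 2.1 Notation

Let $A\in\{0,1\}$ be the treatment, $Y=Y(A)$ the outcome, and $X\in\mathbb R^d$ the confounders. The vector $R\in\{0,1\}^d$ marks the observed confounders. We write $X_r$ for the subvector observed under pattern $r$, and $\mathbf 1$ for the complete pattern. The data are $n$ independent copies of $O=(A,R,X_R,Y)$, with empirical mean $\mathbb P_n$.

Let $\mathcal R\neq\emptyset$ be the set of incomplete patterns that occur, and put $\Delta_{ar}=\mathbb I\{A=a,R=r\}$. Sums over $(a,r)$ run over $\{0,1\}\times\mathcal R$. Define
$$\mu_a(X)=\mathbb E\{Y(a)\mid X\},\qquad \tau(X)=\mu_1(X)-\mu_0(X),\qquad \tau=\mathbb E\,\tau(X).$$

### 2.2 Framework and assumptions

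Fix a full-data law $P$.

**Assumption 1.** *(Unconfoundedness and OIM)* $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$ and $\{Y(0),Y(1)\}\perp\!\!\!\perp R\mid(A,X)$. The moments $\mathbb E\{Y(a)^2\mid X\}$ are bounded.

**Assumption 2.** *(Overlap)* $P(A=a,R=r\mid X)\ge c_0>0$ for $a=0,1$ and $r\in\mathcal R\cup\{\mathbf 1\}$.

**Assumption 3.** *(Continuous confounding)* $|\mu_a(X)|\le L$. For each $a$ and $r\in\mathcal R$, the conditional law of $\mu_a(X)/L$ given $X_r$ has a density bounded by $B\ge1$.

Assumptions 1 and 2 identify $\mu_0$ and $\mu_1$ from the complete cases. Assumption 3 says that each incomplete pattern hides a continuous confounder that moves the outcome.

**Definition 1.** The regressions are *collinear* if, for each $a$ and $r\in\mathcal R$, there are functions $\alpha_{ar},\beta_{ar}$ such that
$$\mu_{1-a}(X)=\alpha_{ar}(X_r)+\beta_{ar}(X_r)\,\mu_a(X)\quad\text{almost surely}.\tag{1}$$

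Examples are additive or proportional effects that vary only with always-observed confounders. We measure the departure from (1) by
$$\kappa=\max_{r\in\mathcal R}\ \frac1L\,\mathbb E\Big[\inf_{\alpha,\beta\in\mathbb R}\mathbb E\big\{|\mu_1(X)-\alpha-\beta\mu_0(X)|\ \big|\ X_r\big\}\Big].$$
Under Assumption 3, collinearity is equivalent to $\kappa=0$, and the coefficients in (1) are then bounded (Section S.3).

We evaluate estimators in a small neighborhood of $P$. Let $\mathcal U$ consist of the functions $u(A,X,R)$ with $|u|\le1$ and $\mathbb Eu=0$ that vanish when $R=\mathbf 1$. Fix $\epsilon\in(0,1)$ and put $dP_u=(1+\epsilon u)\,dP$. The local minimax risk is
$$\mathcal E_n=\inf_{\hat\tau}\ \sup_{u\in\mathcal U}\ \mathbb E_{P_u}|\hat\tau-\tau(P_u)|.$$

Every $P_u$ satisfies Assumption 1. It has the same outcome laws and complete-case distribution as $P$, so it is complete whenever $P$ is. The estimator may use knowledge of $P$. A lower bound on $\mathcal E_n$ therefore holds in every model that contains this neighborhood, however small $\epsilon$ is.

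## 3 Attainable rates

### 3.1 Rates under a simple scenario

This subsection is motivation only. Let $X$ be scalar and $Y=\mu_A(X)+N(0,1)$. Suppose both regressions are continuous and strictly increasing, so that completeness holds and $\mu_1=g(\mu_0)$ for an invertible $g$.

An incomplete control reveals only $Y$. An imputation $h_0(Y)$ of its treated outcome is unbiased under every mechanism only if
$$(\star)\qquad\int h_0(y)\,\varphi(y-m)\,dy=g(m),$$
where $\varphi$ is the standard normal density. An incomplete treated unit similarly requires
$$(\star\star)\qquad\int h_1(y)\,\varphi(y-m)\,dy=g^{-1}(m).$$

Either equation alone is solvable for many nonlinear $g$. For example, $h_0(y)=y^2-1$ gives $g(m)=m^2$. However, if both imputations have finite variance, both left sides are entire functions of $m$. The identity $g^{-1}\circ g=\mathrm{id}$ then extends to $\mathbb C$, and an injective entire function is affine.

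This argument concerns only exactly unbiased imputations. The next subsection treats all estimators.

### 3.2 General rates

#### 3.2.1 The dichotomy

Let $\mathcal G_{kar}$ be the space of functions $\sum_{j=0}^k c_j(X_r)\mu_a(X)^j$ with bounded measurable coefficients. For a function $v$ of $X$, put
$$\operatorname{dist}_{kar}(v)=\inf_{g\in\mathcal G_{kar}}\mathbb E\{\Delta_{ar}|v-g|\}.$$
Define
$$D_k=\sum_{a,r}\operatorname{dist}_{kar}(\mu_{1-a}),\qquad \delta_k=\sum_{a,r}\ \sup_{|t|\le1}\operatorname{dist}_{kar}\big(\mathbb E\{t(X_r,Y)\mid A=a,X\}\big).$$
Both are errors of approximation by polynomials in the factual mean. The first concerns the counterfactual mean, and the second the factual outcome law. Let
$$k_n=\min\{k\ge1:\ \delta_k\le1/(4n)\}.$$
Roughly, $n$ outcomes reveal at most $k_n$ moments of the factual mean.

**Assumption 4.** *(Smooth outcome law)* $k_n/\log n\to0$.

**Assumption 4′.** $\liminf_n k_n/\log n=0$.

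Sufficient conditions are given in Section 3.2.3.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If the regressions are collinear, then $\mathcal E_n=O(n^{-1/2})$.*

*(b) If they are not collinear and Assumption 4 holds, then $\log\mathcal E_n/\log n\to0$.*

*(c) If they are not collinear and Assumption 4′ holds, then $\limsup_n n^\gamma\mathcal E_n=\infty$ for every $\gamma>0$.*

Giving up uniformity does not restore a polynomial rate.

**Corollary 1.** *Under the conditions of Theorem 1(c), fix any sequence of estimators $\hat\tau_n$. The set of $u\in\mathcal U$ for which $\hat\tau_n-\tau(P_u)=O_{P_u}(n^{-\gamma})$ for some $\gamma>0$ is meager in $\mathcal U$ under the $L^\infty$ norm.*

Section S.3 proves both results.

#### 3.2.2 A finite-sample lower bound

The central step is an inequality about polynomials.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Let $S,T\in[-1,1]$ be random variables whose marginal densities are bounded by $B\ge1$. Put $\kappa_0=\inf_{\alpha,\beta}\mathbb E|T-\alpha-\beta S|$. Then, for every $k\ge1$ and all real polynomials $p,q$ of degree at most $k$,*
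$$\mathbb E|T-p(S)|+\mathbb E|S-q(T)|\ \ge\ \Big(\frac{\kappa_0}{2B}\Big)^{Ck}.\tag{2}$$

The proof is in Section S.2. Either term on the left can be zero. Treating $q\circ p$ as an arbitrary polynomial of degree $k^2$ would lead to an exponent of order $k^2$, which is too weak for Theorem 1. We use instead that $q\circ p$ has at most $2k-2$ critical values. Bernstein's characterization of entire functions would bound the error only for infinitely many $k$, whereas parts (b) and (c) need a bound at prescribed degrees.

The form of (2) is optimal. Let $S$ be uniform on $[-1/2,1/2]$ and $T=S+tS^2$ with $0<t\le1/8$. Then $\kappa_0$ is proportional to $t$. Truncating the series of $S=(\sqrt{1+4tT}-1)/(2t)$ makes the left side at most $2(4t)^k$.

**Theorem 3.** *Let Assumptions 1–3 hold. For every $k\ge1$ there is $u\in\mathcal U$ such that the laws of $O$ under $P_u$ and $P_{-u}$ are within $\epsilon\delta_k$ in total variation, while*
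$$\tau(P_u)-\tau(P_{-u})=2\epsilon D_k\ \ge\ 2\epsilon c_0L\Big(\frac{\kappa}{2B}\Big)^{Ck}.$$
*Consequently, whenever $k_n$ is finite,*
$$\mathcal E_n\ \ge\ \tfrac34\,\epsilon\,c_0L\Big(\frac{\kappa}{2B}\Big)^{Ck_n}.\tag{3}$$

The proof is in Section S.3. For a binary outcome, $\delta_1=0$. Hence the ATE is identified in the neighborhood if and only if the regressions are collinear.

**Remark 1.** The bound localizes. Suppose its assumptions hold for $P(\cdot\mid G)$, where $G$ is an event determined by $X$. Extending $u$ by zero off $G$ multiplies both the gap in $\tau$ and the total variation distance by $P(G)$. So (3) holds for $P$ with an extra factor $P(G)$, the other quantities being computed under $P(\cdot\mid G)$.

**Remark 2.** The perturbation need not be rough. For every small $\theta>0$ it can be taken to be $\theta^k$ times a least-squares polynomial residual in $(\mu_0,\mu_1)$. The gap is then at least $2\epsilon\theta^kD_k^2$ (Section S.3), which still yields Theorem 1(b) and (c). In particular, suppose each $X_r$ takes finitely many values and the regressions are smooth. Then restricting $u$ to a Hölder ball does not restore a polynomial rate.

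A parametric mechanism, or the low-rank assumption of Li (2025), can exclude these perturbations. Any polynomial rate obtained without collinearity is then due to that restriction.

#### 3.2.3 Sufficient conditions for Assumptions 4 and 4′

Suppose the law of $Y$ given $(A=a,X)$ is $F_a\{\cdot\mid\mu_a(X)\}$, for a family $F_a(\cdot\mid m)$ with mean $m$. This is no restriction when $X$ is scalar and the regressions are strictly monotone.

To define a generic family, fix a closed outcome space $\mathcal Y\subset\mathbb R$ and a compact interval $I$ of means. Let $\mathcal F$ be the set of pairs $(F_0,F_1)$ of such families on $\mathcal Y$ that are continuous on $I$ in the norm $\int(1+y^2)\,d|F|$. With the uniform metric, $\mathcal F$ is a complete metric space.

**Proposition 1.** *(a) Assumption 4 holds, with $k_n=O(\log n/\log\log n)$, in each of the following cases:*

- *$Y(a)=\mu_a(X)+\sigma_aZ+\zeta_a$, where $\sigma_a>0$, $Z$ is standard normal, $\zeta_a$ has any centered law, and $X,Z,\zeta_a$ are independent;*
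- *$Y(a)$ is Poisson given $X$;*
- *$Y(a)$ is binomial given $X$, with a fixed number of trials.*

*(b) There is a residual subset of $\mathcal F$ such that every law whose outcome families belong to it satisfies Assumption 4′.*

The proof is in Section S.4. In case (a), (3) gives $\mathcal E_n\ge n^{-O(1/\log\log n)}$ whenever $\kappa>0$. In case (b), the same residual set works for all pairs of regressions.

Some condition on the outcome law is necessary. With standard Laplace noise, $h=g-g''$ is unbiased for $g(m)$ whenever $g$ is bounded with two bounded continuous derivatives. Smooth nonlinear relations with smooth inverses then permit the $\sqrt n$ rate.

#### 3.2.4 The minimax risk for Gaussian outcomes

For Gaussian outcomes, $D_k$ determines the risk from above as well as below. Put $\ell_n=\log n/\log\log n$.

**Theorem 4.** *Let Assumptions 1–3 hold with $\kappa>0$, and let $Y(a)\mid X\sim N\{\mu_a(X),\sigma_a^2\}$. For every $\eta\in(0,1)$,*
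$$\{1-o(1)\}\,\epsilon D_{\lceil(1+\eta)\ell_n\rceil}\ \le\ \mathcal E_n\ \le\ \{1+o(1)\}\,\epsilon D_{\lfloor(1-\eta)\ell_n\rfloor}.$$
*In particular, $\mathcal E_n\sim\epsilon D_{\lfloor\ell_n\rfloor}$ if $D_k$ is regularly varying.*

The proof is in Section S.5. No variance term appears, because Theorem 2 forces the bias to dominate. Applied to the quadratic example after Theorem 2, the upper bound shows that (3) is optimal up to the constant in its exponent.

## 4 Estimation and inference

Assume now that the regressions are collinear but unknown. Put
$$h_{ar}(X_r,y)=\alpha_{ar}(X_r)+\beta_{ar}(X_r)\,y,\qquad \pi_a(X)=P(A=a\mid X,R=\mathbf 1).$$
The coefficients of $h_{ar}$ come from regressing $\mu_{1-a}$ on $\mu_a$ given $X_r$ among the complete cases.

Let $\omega_{ar}(X)$ be the function, affine in $\mu_a(X)$ with coefficients depending on $X_r$, that solves
$$\mathbb E\Big[\mathbb I\{R=\mathbf 1\}\,\omega_{ar}(X)\,\big(1,\mu_a(X)\big)-\Delta_{ar}\,(1,Y)\ \Big|\ X_r,\ R\in\{r,\mathbf 1\}\Big]=0.\tag{4}$$
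For each $X_r$, this is a $2\times2$ linear system whose entries are regressions in the observed data. The weight $\omega_{ar}$ only balances two moments. It need not equal any true odds of missingness.

With $b=1-a$, define
$$\psi_{ar}=\Delta_{ar}h_{ar}(X_r,Y)+\omega_{ar}\Big[\frac{\Delta_{b\mathbf 1}}{\pi_b}(Y-\mu_b)-\frac{\Delta_{a\mathbf 1}}{\pi_a}\{h_{ar}(X_r,Y)-\mu_b\}\Big],$$
$$\psi=\mathbb I\{R=\mathbf 1\}\Big[\mu_1-\mu_0+\frac{2A-1}{\pi_A}(Y-\mu_A)\Big]+\sum_{a,r}(2a-1)(\Delta_{ar}Y-\psi_{ar}).$$
Let $\hat\tau$ be the cross-fitted average of $\psi$, with a fixed number of folds of comparable size. Let $\rho_1$ be the largest $L^2(P)$ error among the estimates of $(\mu_a,\alpha_{ar},\beta_{ar})$. Let $\rho_2$ be the largest among those of $(\pi_a,\omega_{ar})$.

**Theorem 5.** *Let Assumptions 1–3 hold and let the regressions be collinear. Suppose the nuisance estimates are uniformly bounded and $\hat\pi_a$ is bounded away from zero. Then*
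$$\hat\tau-\tau=\mathbb P_n(\psi-\tau)+O_P\{\rho_1\rho_2+n^{-1/2}(\rho_1+\rho_2)\}.$$
*Hence $\hat\tau$ is consistent if either $\rho_1$ or $\rho_2$ is $o_P(1)$. If both are $o_P(n^{-1/4})$, then $\sqrt n(\hat\tau-\tau)\rightsquigarrow N(0,\operatorname{Var}\psi)$, and the sample variance of the estimated scores is consistent for $\operatorname{Var}\psi$.*

The proof is in Section S.6. The theorem uses neither completeness nor Assumption 4. We do not claim that $\operatorname{Var}\psi$ is the efficiency bound.

## 5 Two benchmark designs

The simulation designs of Li (2025, Section 6) both have Gaussian noise. They fall on opposite sides of the dichotomy.

The first design has a single missing confounder $X_1$. Both regressions increase strictly in $X_1$, so the ATE is identified. Given $X_2=1$, they are
$$\mu_0=1.5+X_1+\max(X_1,1),\qquad \mu_1=3+3X_1+2\max(X_1,1).$$
The ratio of their slopes is $3$ for $X_1<1$ and $5/2$ for $X_1>1$, so they are not collinear. Apply Remark 1 with $G=\{0\le X_1\le2,\ X_2=1\}$. No estimator attains a polynomial rate uniformly in any neighborhood of this design.

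The second design has six confounders and three incomplete patterns. Completeness fails, because the outcome depends on the confounders through one index. Yet $\mu_1=-1.5-\mu_0$, so $-1.5-Y$ is an unbiased imputation in both arms, and the ATE is $\sqrt n$-estimable.

## 6 Conclusion

With continuous missing confounders and the outcome laws studied here, OIM supports a polynomial rate exactly when the two regressions are collinear. Linear imputation then attains the $\sqrt n$ rate. Collinearity is a property of the complete cases, so it can be examined before any missing-data analysis.

The results have limits. They do not concern finitely supported confounders, and the Laplace example shows that some outcome laws escape the dichotomy. We have not optimized the constant in Theorem 2. For mild analytic nonlinearity, (3) can be very small at realistic sample sizes, and $D_k$ is then the more informative quantity.

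## S Supplementary material

### S.1 Auxiliary results

We use two classical facts about univalent functions (Pommerenke, 1975).

- *Darboux's theorem.* A function that is holomorphic near a closed disk and injective on its boundary circle is injective on the disk.
- *Littlewood's inequality.* If $\sum_jp_jz^j$ is injective on $|z|<\Lambda$, then $|p_j|\le e\,j\,|p_1|\Lambda^{1-j}$ for $j\ge2$.

**Lemma S1.** *A closed set $E\subset[-1,1]$ of Lebesgue measure at least $m>0$ contains, for every $N$, points $s_1<\dots<s_N$ with*
$$\prod_{j\ne i}|s_i-s_j|\ge(m/2e)^{N-1}\quad\text{for all }i.$$
*Consequently, if $S\in[-1,1]$ has density at most $B$, and $p$ has degree at most $k$ with $\mathbb E|p(S)|\le2$, then the coefficients of $p$ are at most $4(k+1)(8eB)^k$ in modulus.*

*Proof.* Choose the points greedily from the left, with gaps at least $m/N$. The choice cannot stop early, because $N-1$ intervals of length $m/N$ do not cover $E$. The product is at least
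$$(m/N)^{N-1}(i-1)!\,(N-i)!\ \ge\ (m/2N)^{N-1}(N-1)!\ \ge\ (m/2e)^{N-1}.$$
For the second claim, Markov's inequality gives $|p|\le4$ on a closed set of measure at least $1/(2B)$. Apply Lagrange interpolation at $k+1$ such points. □

### S.2 Proof of Theorem 2

Assume $\kappa_0>0$, since otherwise there is nothing to prove. Put $M=2B/\kappa_0\ge2$ and $\xi=M^{-Ck}\le\kappa_0/2$. Suppose that the left side of (2) is at most $\xi$. We derive a contradiction when $C$ is large.

The letter $K$ denotes a number of the form $M^{ck}$, where $c$ is an absolute constant that does not depend on $C$ and may change between occurrences. Integrals over $\mathbb C$ are with respect to area, and $\|\cdot\|_1$ is the corresponding norm.

**Step 1: near-fixed points.** We have $\mathbb E|p(S)|\le2$ and $\mathbb E|q(T)|\le2$. By Lemma S1, the coefficients of $p$ and $q$ are at most $K$.

Let $f=q\circ p$. With probability at least $1/2$, we have $|T-p(S)|+|S-q(T)|\le2\xi\le1$. Since $|q'|\le K$ on $[-2,2]$, this implies $|f(S)-S|\le K\xi$. So the set
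$$E=\{s\in[-1,1]:\ |f(s)-s|\le K\xi\}$$
has measure at least $1/(2B)$.

The polynomial $f(s)-s$ is constant or takes each value at most $k^2$ times. Hence $\int_E|f'-1|\le2k^2K\xi$. After enlarging $K$, we have $|f'-1|\le K\xi$ on a closed subset of $E$ of measure at least $1/(4B)$.

Choose $N=4k$ points $s_i$ in this subset by Lemma S1. With $t_i=f(s_i)$ and $\lambda_i=f'(s_i)$,
$$|t_i-s_i|+|\lambda_i-1|\le K\xi,\qquad\prod_{j\ne i}|s_i-s_j|\ge1/K.\tag{S1}$$
For large $C$, we have $|t_i|\le2$ and $|\lambda_i|\ge1/2$. In particular, $p$ and $q$ are not constant.

**Step 2: two nearly invariant functions.** For a nonconstant polynomial $g$, define the push-forward
$$g_*\phi(w)=\sum_{z:\,g(z)=w}\frac{\phi(z)}{g'(z)^2}.$$
The chain rule gives $f_*=q_*p_*$. The triangle inequality and a change of variables give
$$\|g_*\phi\|_1\le\|\phi\|_1.\tag{S2}$$
This also holds for $\mathbb C^2$-valued functions with the Euclidean norm.

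Let $\phi(z)=\sum_ic_i/(z-s_i)$ be $O(|z|^{-3})$ at infinity, and hence integrable. For all but finitely many $w$, sum the residues of $\phi(z)/[f'(z)\{w-f(z)\}]$ in $z$. The sum is zero, which gives
$$f_*\phi(w)=\sum_i\frac{c_i/\lambda_i}{w-t_i}+\sum_v\frac{J_v(\phi)}{w-v},\qquad J_v(\phi)=\sum_{\zeta:\ f'(\zeta)=0,\ f(\zeta)=v}\operatorname{Res}_\zeta\frac{\phi}{f'}.\tag{S3}$$
Here $v$ runs over the critical values of $f$. The residue at a critical point $\zeta$ has this form because $f-f(\zeta)$ vanishes there to higher order than $f'$.

Each critical value of $f$ is either a critical value of $q$ or the image under $q$ of a critical value of $p$. So there are at most $2k-2$ of them. Now take
$$\phi(z)=\frac{Q(z)}{\prod_{i=1}^N(z-s_i)},\qquad\deg Q\le4k-4.$$
Both $\phi$ and $z\phi$ have the form required for (S3). The conditions $J_v(\phi)=J_v(z\phi)=0$ for all $v$ are at most $4k-4$ linear equations in the $4k-3$ coefficients of $Q$. Choose a nonzero solution whose largest coefficient has modulus one. By (S1), the residues of $\phi$ and $z\phi$ are at most $K$. Then
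$$f_*\phi(w)-\phi(w)=\sum_ic_i\Big(\frac{1/\lambda_i}{w-t_i}-\frac1{w-s_i}\Big).$$

The integral of $|(w-t)^{-1}-(w-s)^{-1}|$ over $|w|\le4$ is at most a constant times $|t-s|^{1/2}$. So the difference above has integral at most $K\xi^{1/2}$ in modulus over that disk.

The difference is also rational and integrable, so it is $O(|w|^{-3})$ at infinity. It has no poles in $|w|\ge4$ and is at most $K\xi$ on $|w|=4$. The maximum principle therefore bounds it by $K\xi|w|^{-3}$ outside the disk.

The same estimates apply to $z\phi$. Thus $\Phi=(\phi,z\phi)$ satisfies $\|f_*\Phi-\Phi\|_1\le K\xi^{1/2}$. Applying (S2) to $q$,
$$\|p_*\Phi\|_1\ \ge\ \|f_*\Phi\|_1\ \ge\ \|\Phi\|_1-K\xi^{1/2}.\tag{S4}$$

**Step 3: $p(z)$ nearly determines $z$.** For unit vectors $x,y\in\mathbb C^2$, put $\chi(x,y)=(1-|\langle x,y\rangle|^2)^{1/2}$. This is proportional to the Frobenius distance between $xx^*$ and $yy^*$, so it satisfies the triangle inequality.

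Let $\hat z=(1,z)/\sqrt{1+|z|^2}$, a unit vector parallel to $\Phi(z)$. Let $\nu(w)$ be a unit vector in the direction of $p_*\Phi(w)$, and put $\vartheta(z)=\chi\{\hat z,\nu(p(z))\}$. A change of variables gives
$$\|p_*\Phi\|_1\le\int|\langle\Phi(z),\nu(p(z))\rangle|=\int|\Phi|\sqrt{1-\vartheta^2}\le\|\Phi\|_1-\tfrac12\int|\Phi|\vartheta^2.$$
Together with (S4), this yields
$$\int|\Phi|\vartheta^2\le K\xi^{1/2}.\tag{S5}$$
Moreover, if $p(z)=p(z')$, the triangle inequality gives
$$\vartheta(z)+\vartheta(z')\ \ge\ \chi(\hat z,\hat z')=\frac{|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}}.\tag{S6}$$

**Step 4: $p$ is injective on a large disk.** Put $\Lambda=500M$. We first find a circle on which $Q$ and $p'$ are not too small.

Since $\kappa_0\le\xi+\mathbb E|p(S)-p(0)|$, some coefficient of $p'$ has modulus at least $\kappa_0/(2k)$. For a polynomial $c\prod_j(z-\zeta_j)$ of degree $m$, the Mahler measure $|c|\prod_j\max(1,|\zeta_j|)$ is at least $2^{-m}$ times the modulus of its largest coefficient. This measure is multiplicative, so for $Qp'$ it is at least $1/K$.

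For every $t\ge0$, the average of $\log|\varrho-t|$ over $\varrho\in[\Lambda,2\Lambda]$ is at least $\log\max(1,t)-4$. Sum this over the moduli of the at most $5k$ roots of $Qp'$. We obtain a radius $\varrho\in[\Lambda,2\Lambda]$ such that $|Qp'|\ge1/K$ on the circle $|z|=\varrho$.

On $|z|\le2\Lambda+1$, the functions $Q$, $Q'$, $p'$, $p''$ and $\prod_i(z-s_i)$ are bounded by $K$. Hence there is $\varrho_0\in[1/K,1]$ such that, for every $z_0$ on the circle and $|z-z_0|\le\varrho_0$,
$$|\Phi(z)|\ge1/K,\qquad|p'(z_0)|\ge1/K,\qquad|p'(z)-p'(z_0)|\le|p'(z_0)|/2.$$
On each such disk, $|p(z)-p(z')|\ge|p'(z_0)|\,|z-z'|/2$.

Suppose that $p(z_1)=p(z_2)$ for distinct points $z_1,z_2$ of the circle. Then $|z_1-z_2|\ge\varrho_0$. By Rouché's theorem, the images of the disks of radius $\varrho_0/3$ about $z_1$ and $z_2$ both contain one disk $W$ of radius at least $1/K$. Each $w\in W$ thus has preimages $\zeta_1(w)$ and $\zeta_2(w)$ in these two disks, at distance at least $\varrho_0/3$ from each other. By (S6),
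$$\int|\Phi|\vartheta^2\ \ge\ \int_W\ \sum_{j=1}^2\frac{|\Phi(\zeta_j)|\,\vartheta(\zeta_j)^2}{|p'(\zeta_j)|^2}\ \ge\ \frac1K.$$
This contradicts (S5) when $C$ is large. So $p$ is injective on the circle, and by Darboux's theorem it is injective on $|z|<\Lambda$.

**Step 5: $p$ is nearly affine.** Write $p(z)=\sum_jp_jz^j$. Littlewood's inequality gives
$$|p(s)-p_0-p_1s|\le17|p_1|/\Lambda\qquad\text{for }|s|\le1.$$
The density bound gives $\mathbb E|p_0+p_1S|\ge|p_1|/(4B)$. Since $\mathbb E|p(S)|\le2$ and $\Lambda\ge1000B$, it follows that $|p_1|\le16B$. Therefore
$$\kappa_0\le\xi+272B/\Lambda\le0.772\,\kappa_0,$$
which is a contradiction. □

### S.3 Main proofs for the rates

*Proof of Theorem 3.* Since $\mu_a\in\mathcal G_{kar}$, we have $\operatorname{dist}_{kar}\{\tau(X)\}=\operatorname{dist}_{kar}(\mu_{1-a})$. By the Hahn–Banach theorem in $L^1$, there is $u_{ar}(X)$ with $|u_{ar}|\le1$ such that
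$$\mathbb E(\Delta_{ar}u_{ar}g)=0\ \text{ for all }g\in\mathcal G_{kar},\qquad\mathbb E\{\Delta_{ar}u_{ar}\tau(X)\}=\operatorname{dist}_{kar}(\mu_{1-a}).\tag{S7}$$
Put $u=\sum_{a,r}\Delta_{ar}u_{ar}$. Taking $g=1$ shows that $u\in\mathcal U$.

Assumption 1 gives $\{Y(0),Y(1)\}\perp\!\!\!\perp(A,R)\mid X$. Reweighting by a function of $(A,X,R)$ preserves this relation and the conditional outcome laws. Hence
$$\tau(P_{\pm u})=\tau(P)\pm\epsilon\,\mathbb E\{u\,\tau(X)\}=\tau(P)\pm\epsilon D_k.$$

The total variation distance between the two observed laws is $\epsilon\sup_{|t|\le1}|\mathbb E\{u\,t(O)\}|$. In the term for $(a,r)$, replace $t(O)$ by its conditional mean given $(A,X,R)$. By (S7), we may then subtract any $g\in\mathcal G_{kar}$. This bounds the distance by $\epsilon\delta_k$.

Next, let $r$ attain the maximum in the definition of $\kappa$. Let $\kappa_0(X_r)$ be the quantity in Theorem 2 for the conditional law of $(\mu_0/L,\mu_1/L)$ given $X_r$, so that $\mathbb E\kappa_0(X_r)=\kappa$. For any $g_a\in\mathcal G_{kar}$,
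$$\sum_a\mathbb E\{\Delta_{ar}|\mu_{1-a}-g_a|\}\ \ge\ c_0\,\mathbb E\{|\mu_1-g_0|+|\mu_0-g_1|\}\ \ge\ c_0L\,\mathbb E\Big\{\frac{\kappa_0(X_r)}{2B}\Big\}^{Ck}\ \ge\ c_0L\Big(\frac\kappa{2B}\Big)^{Ck}.$$
The three steps use Assumption 2, Theorem 2 conditionally on $X_r$, and Jensen's inequality. This proves the bound on $D_k$.

At $k=k_n$, the two laws of the whole sample are within $1/4$ in total variation. The two-point bound gives $\mathcal E_n\ge\frac34\epsilon D_{k_n}$, and (3) follows. □

*Proof of Theorem 1.* Collinearity clearly implies $\kappa=0$. Conversely, suppose $\kappa=0$. The infimum defining it is attained, so $\mu_1=\alpha+\beta\mu_0$ given $X_r$. The coefficients are the conditional least-squares coefficients, and so are measurable.

By Assumption 3, the conditional range of each regression has diameter between $L/B$ and $2L$. Hence $1/(2B)\le|\beta|\le2B$. Thus (1) holds for both arms with bounded coefficients.

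In that case, the statistic
$$\mathbb I\{R=\mathbf 1\}\tau(X)+\sum_{a,r}(2a-1)\Delta_{ar}\{Y-h_{ar}(X_r,Y)\}$$
has mean $\tau(P_u)$ under every $P_u$, and uniformly bounded variance. Its sample mean proves (a).

If $\kappa>0$, then (3) gives $\log\mathcal E_n\ge-O(k_n)$. Since $\mathcal E_n\le2L$, parts (b) and (c) follow. □

*Proof of Corollary 1.* The set in question is contained in $\bigcup_m\mathcal U_m$, where
$$\mathcal U_m=\big\{u:\ P_u(|\hat\tau_n-\tau(P_u)|>n^{-1/m})\le1/4\ \text{ for all }n\ge m\big\}.$$
Each $\mathcal U_m$ is closed, by Fatou's lemma and the continuity of $P_u$ and $\tau(P_u)$ in $u$.

Suppose that $\mathcal U_m$ has interior in $\mathcal U$. Then it contains $u_0+t\,\mathcal U$ for some $u_0$ and $t\in(0,1]$. Take $u$ from Theorem 3 with $k=k_n$. The sample laws at $u_0\pm tu$ are within $1/4$ in total variation. Their ATEs differ by $2t\epsilon D_{k_n}$, which exceeds $2n^{-1/m}$ for infinitely many $n$ by Assumption 4′.

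For such $n\ge m$, the two events $\{|\hat\tau_n-\tau(P_{u_0\pm tu})|\le n^{-1/m}\}$ are disjoint. Each has probability at least $3/4$ under its own law, which forces a total variation distance of at least $1/2$. This contradiction shows that every $\mathcal U_m$ is nowhere dense. □

*Justification of Remark 2.* Let $g_{ar}$ be the least-squares polynomial of degree $k$ in $\mu_a$ for predicting $\mu_{1-a}$, conditionally on $(X_r,A=a,R=r)$. Under this conditional law, $\mu_a/L$ has density at most $B/c_0$. By Lemma S1, the coefficients of $g_{ar}$ grow at most geometrically in $k$.

For small $\theta$, the function
$$u=\theta^k\sum_{a,r}(1-2a)\Delta_{ar}(\mu_{1-a}-g_{ar})$$
therefore lies in $\mathcal U$ and satisfies the orthogonality in (S7). By the Cauchy–Schwarz inequality, $\mathbb E\{u\,\tau(X)\}\ge\theta^kD_k^2$. When the regressions have bounded derivatives, the derivatives of the residual of any fixed order in the missing confounders also grow at most geometrically in $k$. A smaller $\theta$ controls them. □

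### S.4 Proof of Proposition 1

(a) Fix $t$ with $|t|\le1$. In the first case, the function $m\mapsto\int t(x_r,y)F_a(dy\mid m)$ extends to an entire function bounded by $\exp\{|m|^2/(2\sigma_a^2)\}$. In the Poisson case, it extends with the bound $e^{2|m|}$.

Apply Cauchy's estimate on the circle $|m|=L\sqrt k$. For $k\ge4$, the Taylor polynomial of degree $k$ has error at most $C_1^kk^{-k/2}$ on $[-L,L]$, where $C_1$ does not depend on $t$, $x_r$ or $k$. So $\delta_k\le C_1^kk^{-k/2}$, which gives the claim. In the binomial case, $\delta_k=0$ once $k$ reaches the number of trials.

(b) The Bernstein polynomials on $I$ of a pair in $\mathcal F$ converge to it uniformly. They are probability laws, and they have mean $m$ because the Bernstein operator preserves affine functions. So polynomial pairs are dense in $\mathcal F$.

Let $\mathcal O_j$ be the set of pairs that, for some $k\ge j$, lie at distance less than $k^{-k}$ from a polynomial pair of degree at most $k$. This set is open and dense, so $\bigcap_j\mathcal O_j$ is residual. For a pair in this intersection, $\delta_k\le k^{-k}$ for infinitely many $k$. For each such $k\ge2$, we have $k_n\le k$ at $n=\lfloor k^k/4\rfloor$. This gives Assumption 4′. □

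### S.5 Proof of Theorem 4

Let $H_j$ be the Hermite polynomials, so that $\varphi(y-m)=\varphi(y)\sum_jm^jH_j(y)/j!$ and $\int H_iH_j\varphi=j!\,\mathbb I\{i=j\}$. The constant $C_1$ does not depend on $k$ or $n$, and may change between occurrences. If $k\sim c\,\ell_n$, then $k!=n^{c+o(1)}$ and $C_1^k=n^{o(1)}$.

*Lower bound.* Take $u$ from (S7), with $k=\lceil(1+\eta)\ell_n\rceil$. The law of $(A,R,X_R)$ is the same under $P$ and $P_{\pm u}$. Given these variables, the outcome laws are normal mixtures whose mixing laws share their first $k$ moments.

Rescale the noise variance to one and center the mixing laws at their common mean. They are then supported in a fixed interval $[-b,b]$. By Jensen's inequality, each mixture density is at least $e^{-b^2/2}\varphi$. Hence, for the observed laws,
$$\chi^2(P_{\pm u},P)\le e^{b^2/2}\sum_{j>k}\frac{4b^{2j}}{j!}\le\frac{C_1^k}{k!}=o(1/n).$$
The total variation distance between the two sample laws therefore tends to zero. The two-point bound gives $\mathcal E_n\ge\{1-o(1)\}\epsilon D_k$.

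*Upper bound.* Let $k=\lfloor(1-\eta)\ell_n\rfloor$. Choose $g_{ar}\in\mathcal G_{kar}$ with total error at most $(1+1/n)D_k$. Wherever the conditional error given $(X_r,A=a,R=r)$ exceeds $L$, replace $g_{ar}$ by zero. This does not increase the error, and Lemma S1 then bounds all coefficients by $C_1^k$.

Form $\tilde g_{ar}(X_r,Y)$ from $g_{ar}$ by replacing $\mu_a^j$ with $\sigma_a^jH_j(Y/\sigma_a)$. In arm $a$, it has conditional mean $g_{ar}$. Its second moment is at most $C_1^kk!$, because $\mathbb EH_j(m+Z)^2\le j!\,(1+m^2)^j$. Put
$$t(O)=\sum_{a,r}(2a-1)\Delta_{ar}(Y-\tilde g_{ar}),\qquad\hat\tau=\tau(P)+\mathbb P_nt-\mathbb E_Pt.$$

Under $P_u$, the bias of $\hat\tau$ is
$$\epsilon\sum_{a,r}(2a-1)\,\mathbb E\{u\,\Delta_{ar}(\mu_{1-a}-g_{ar})\},$$
which is at most $(1+1/n)\epsilon D_k$ in modulus. Its standard deviation is at most $(C_1^kk!/n)^{1/2}=n^{-\eta/2+o(1)}$. This is $o(D_k)$, since $D_k\ge n^{-o(1)}$ by Theorem 3.

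The last claim of the theorem follows by letting $\eta\to0$. □

### S.6 Proof of Theorem 5

Assumption 3 gives $\operatorname{Var}(\mu_a\mid X_r)\ge L^2/(12B^2)$. Together with Assumption 2, this shows that the matrix in (4) has a uniformly bounded inverse. So $\omega_{ar}$ exists and is bounded.

Condition on the training folds and fix $(a,r)$, with $b=1-a$. Put
$$v=\hat h_{ar}(X_r,\mu_a)-h_{ar}(X_r,\mu_a)=\hat h_{ar}(X_r,\mu_a)-\mu_b.$$
Since $\hat h_{ar}$ is affine in $y$, Assumption 1 gives
$$\mathbb E\{\Delta_{ar}\hat h_{ar}(X_r,Y)\}=\mathbb E\{\Delta_{ar}(\mu_b+v)\}.$$
Since $v$ is affine in $\mu_a$ given $X_r$, equation (4) gives
$$\mathbb E(\Delta_{ar}v)=\mathbb E[\mathbb I\{R=\mathbf 1\}\,\omega_{ar}v].$$
Substituting these identities into the definition of $\psi_{ar}$ yields
$$\mathbb E\hat\psi_{ar}-\mathbb E(\Delta_{ar}\mu_b)=\mathbb E\Big[\mathbb I\{R=\mathbf 1\}\Big\{\Big(\omega_{ar}-\hat\omega_{ar}\frac{\pi_a}{\hat\pi_a}\Big)v+\hat\omega_{ar}\Big(\frac{\pi_b}{\hat\pi_b}-\frac{\pi_a}{\hat\pi_a}\Big)(\mu_b-\hat\mu_b)\Big\}\Big].$$

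The complete-case part of $\hat\psi$ has mean $\mathbb E[\mathbb I\{R=\mathbf 1\}\tau(X)]$ plus
$$\sum_a(2a-1)\,\mathbb E\Big[\mathbb I\{R=\mathbf 1\}\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)(\mu_a-\hat\mu_a)\Big].$$
Every remainder is $O(\rho_1\rho_2)$ by the Cauchy–Schwarz inequality. Summing over $(a,r)$ gives $\mathbb E\psi=\tau$ and $\mathbb E\hat\psi=\tau+O(\rho_1\rho_2)$.

The bounds on the nuisance estimates and on $\mathbb E(Y^2\mid A,X)$ give $\|\hat\psi-\psi\|_{L^2(P)}=O(\rho_1+\rho_2)$. By Chebyshev's inequality, the centered average of $\hat\psi-\psi$ over each fold is $O_P\{n^{-1/2}(\rho_1+\rho_2)\}$. This proves the expansion.

The central limit theorem gives asymptotic normality. Consistency of the variance estimate follows from $\|\hat\psi-\psi\|_{L^2(P)}=o_P(1)$ and the law of large numbers. □
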